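# A Phase Transition for Maximal Generalized Spearman Correlation in the Cosine Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest non-monotonic dependency in a bivariate sample of size $n$ can be elicited from the singular value decomposition of an $N\times N$ matrix of rank correlations between cosine functions. The limit of this procedure is determined when $N\to\infty$ and $N/n\to\gamma\in[0,1/2)$. The data are assumed to arise from a base copula by independent stochastic inversion of uniform-distribution-preserving transformations with total variation $o(N)$. The base copula must have a square integrable density and canonical correlations satisfying $\rho_1<1$ and $\sum_s s^2\rho_s<\infty$, as the Gaussian and Frank copulas do. A phase transition is shown to occur at $\rho_1^2=\gamma/(1-\gamma)$. Above it, the largest singular value converges to $(1-\gamma)\rho_1+\gamma/\rho_1$. Below it, the limit is $2\sqrt{\gamma(1-\gamma)}$, as under independence. When $\rho_1>\rho_2$, the limiting correlation between the elicited and the optimal functions is also found, and it vanishes below the transition. Examples show that the conclusions can fail for a copula with a singular component and for the Legendre basis.

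**Keywords:** Canonical correlation, Copulas, Cosine basis, Maximal correlation, Non-monotonic dependence, Random permutations, Stochastic inversion

## 1 Introduction

A scatterplot may look like noise even though $g(X)$ and $h(Y)$ are strongly correlated for some oscillating functions $g$ and $h$. To find such functions one must search a large class of transformations. A large enough search, however, produces a high correlation in any dataset. We therefore need to know what the search returns when the size of the class is comparable to the number of observations.

McNeil, Nešlehová and Smith (2025) propose a margin-free search. They apply $N$ orthonormal functions to the ranks of each variable, form the matrix of the resulting generalized Spearman correlations, and take its singular value decomposition. The largest singular value estimates the maximal correlation, which is also the target of the ACE algorithm of Breiman and Friedman (1985). The singular vectors suggest uniform-distribution-preserving (udp) transformations, from which a copula model is built by stochastic inversion. Their asymptotic theory treats a fixed number of basis correlations, and so leaves open how far the search can be pushed.

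We answer this question for the cosine basis and for base copulas with square integrable densities whose canonical correlations satisfy $\rho_1<1$ and $\sum_s s^2\rho_s<\infty$. The udp transformations may have $o(N)$ turning points, and $N$ may be proportional to $n$. Theorem 1 gives the limits of the leading singular values. When $\rho_1>\rho_2$, it also gives the accuracy of the elicited functions and the exact value of $N/n$ at which they become uncorrelated with the optimal ones. In particular, a suitable choice of $N$ yields consistency for any $o(n)$ turning points. By contrast, transformations with $n$ monotonic pieces can hide the dependence from every test.

The limits turn out to be those of high-dimensional Gaussian canonical correlation analysis. There the null spectrum is due to Wachter (1980), the outlying correlations to Bao et al. (2019), and the accuracy of the canonical variables to Bykhovskaya and Gorin (2023). The transition is of the kind discovered by Baik, Ben Arous and Péché (2005). Non-Gaussian extensions, such as Ma and Yang (2023), use observations built from a large number of independent coordinates. In our problem all $N$ coordinates of an observation are functions of a single rank, and the only randomness is one permutation.

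The problem is thus closer to the theory of sparse random graphs. Under independence the permutation is uniform, and the absence of outliers is a statement of the type proved by Friedman (2008), Bordenave and Collins (2019) and Chen et al. (2024). Our concern is the dependent case, where the permutation is not uniform. Bordenave, Lelarge and Massoulié (2018) obtain a related transition for non-backtracking matrices of graphs with independent edges. We know of no earlier result of this kind for the ranks of a dependent sample.

Two ideas in the proof are borrowed. Kunisky (2023) studies the angles between two subspaces through the product of their standardized projections. Bordenave, Chafaï and García-Zelada (2022) locate outlying eigenvalues by combining tightness of a characteristic polynomial with limits of traces of fixed order; see also Coste (2023). Tightness is the difficult step here. We obtain it from the canonical expansion of the copula and a Hadamard-type inequality for sums of Pfaffians.

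Section 2 sets out the estimator and the assumptions. Section 3 states the main theorem, describes the method and examines the role of the assumptions. Section 4 draws consequences for applications. Technical foundations and all proofs are in the Supplementary Material.

## 2 Maximal generalized Spearman correlation

### 2.1 Definitions and assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an iid sample with continuous margins and ranks $(R_i,S_i)$. Write $U_i=F_X(X_i)$ and $V_i=F_Y(Y_i)$. Following Kallenberg and Ledwina (1999), we rescale the ranks as $\hat U_i=(R_i-1/2)/n$ and $\hat V_i=(S_i-1/2)/n$, rather than dividing by $n+1$. The cosine functions $\Omega_j(u)=(-1)^j\sqrt2\cos(j\pi u)$, $1\le j<n$, are exactly centred and orthonormal on this grid.

**Definition 1.** For $N<n$, the sample cosine correlation matrix is
$$
\hat P_N=\Big(\frac1n\sum_{i=1}^n\Omega_j(\hat U_i)\,\Omega_k(\hat V_i)\Big)_{j,k=1}^N .
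$$
Its singular values are denoted $\hat d_1\ge\dots\ge\hat d_N$. The *elicited functions* $\hat g$ and $\hat h$ are the linear combinations of $\Omega_1,\dots,\Omega_N$ whose coefficients are the leading left and right singular vectors.

Thus $\hat d_1$ is the largest sample correlation between $g(\hat U_i)$ and $h(\hat V_i)$ over $g,h$ in the span of $\Omega_1,\dots,\Omega_N$. It is attained by $\hat g$ and $\hat h$.

A square integrable copula density has a canonical expansion (Lancaster, 1958)
$$
c^*(u,v)=\sum_{s\ge0}\rho_s\,g_s^*(u)h_s^*(v),\qquad 1=\rho_0\ge\rho_1\ge\rho_2\ge\dots\ge0, \tag{1}
$$
where $(g_s^*)$ and $(h_s^*)$ are orthonormal sequences with $g_0^*=h_0^*=1$. The coefficient $\rho_1$ is the maximal correlation.

**Assumption 1.** The base copula $C^*$ does not depend on $n$ and has a square integrable density with $\rho_1<1$ and $\sum_s s^2\rho_s<\infty$.

Recall that $T:[0,1]\to[0,1]$ is udp if $T(U)$ is uniform whenever $U$ is.

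**Assumption 2.** The pairs $(U_i,V_i)$ have density $c^*(T_1(u),T_2(v))$. The udp transformations $T_1$ and $T_2$ may depend on $n$ and have total variation $o(N)$.

This is the density produced by independent stochastic inversion (McNeil and Nešlehová, 2026). It has the expansion (1) with the same $\rho_s$ and with canonical functions $g_s=g_s^*\circ T_1$ and $h_s=h_s^*\circ T_2$. A transformation with $o(N)$ monotonic pieces has total variation $o(N)$. Identity transformations give a sample from $C^*$ itself.

### 2.2 Examples of base copulas

Assumption 1 requires neither boundedness nor smoothness of the canonical functions.

**Example 1 (Gaussian copula).** For correlation parameter $r\in(-1,1)$, Mehler's formula gives $\rho_s=|r|^s$, so Assumption 1 holds.

**Example 2 (Smooth and finite-rank densities).** A square integrable density that is positive almost everywhere has $\rho_1<1$. If it is also infinitely differentiable on the closed unit square, polynomial approximation shows that $\rho_s$ decays faster than every power of $s$. This covers the Frank, Plackett and Farlie–Gumbel–Morgenstern families. Positive checkerboard densities and positive finite basis expansions have finite rank and are also covered.

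Copulas with tail dependence do not have square integrable densities (Beare, 2010) and are not covered.

## 3 The phase transition

### 3.1 Limits of the singular values and the elicited functions

For $\gamma\in[0,1/2)$ put
$$
\sigma=\sqrt{\gamma(1-\gamma)},\qquad \beta=\sqrt{\gamma/(1-\gamma)} .
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $N\to\infty$ and $N/n\to\gamma\in[0,1/2)$. Then the following limits hold in probability.*

*(i) For every fixed $j\ge1$,*
$$
\hat d_j\to\begin{cases}(1-\gamma)\rho_j+\gamma/\rho_j,&\rho_j>\beta,\\[2pt] 2\sqrt{\gamma(1-\gamma)},&\rho_j\le\beta.\end{cases}
$$

*(ii) If $\rho_1>\rho_2$, then*
$$
\Big(\frac1n\sum_{i=1}^n\hat g(\hat U_i)\,g_1(U_i)\Big)^2\to
\begin{cases}\dfrac{(1-\gamma)\rho_1^2-\gamma}{(1-\gamma)^2\rho_1^2-\gamma^2},&\rho_1>\beta,\\[8pt] 0,&\rho_1\le\beta,\end{cases}
$$
*and the same holds for $\hat h$ and $h_1$.*

The critical number of basis functions is therefore $n\rho_1^2/(1+\rho_1^2)$, to first order. Since $\hat d_j$ increases with $N$, part (i) also implies that $\hat d_j\to1$ when $\gamma\ge1/2$.

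**Example 3 (Gaussian copula).** Let $r=0.5$. With $N=n/10$ we obtain $\hat d_1\to0.65$ and $\hat d_2\to0.6$, and the squared correlation between $\hat g$ and $g_1$ tends to about $0.65$. With $N=n/5$ we obtain the more impressive value $\hat d_1\to0.8$. But independent data give the same value, and $\hat g$ is asymptotically uncorrelated with $g_1$.

### 3.2 A characteristic polynomial

Suppose that $\gamma>0$. Let $\gamma_n=N/n$, and define $\sigma_n$ and $\beta_n$ accordingly. Let $A$ and $B$ be the orthogonal projections of $\mathbb R^n$ onto the spans of the vectors $(\Omega_j(\hat U_i))_i$ and $(\Omega_j(\hat V_i))_i$, $1\le j\le N$. Set
$$
a=\frac{A-\gamma_nI}{\sigma_n},\qquad b=\frac{B-\gamma_nI}{\sigma_n},\qquad M=ab .
$$
The eigenvalues of $a$ and $b$ are $1/\beta_n$ and $-\beta_n$.

The $\hat d_j$ are the cosines of the principal angles between the ranges of $A$ and $B$. Hence $\mathbb R^n$ is an orthogonal sum of $N$ invariant planes and a subspace on which $A=B=0$. On the $j$th plane, $A$ and $B$ project onto unit vectors $\hat x_j$ and $\hat y_j$ with inner product $\hat d_j$. On that plane $M$ has determinant one and trace $t_j=\hat d_j^{\,2}/\sigma_n^2-2$. Consequently
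$$
F_n(z):=\det(I-zM)=(1-\beta_n^2z)^{n-2N}\prod_{j=1}^N(1-t_jz+z^2). \tag{2}
$$
The zeros of $F_n$ in the open unit disc correspond exactly to the singular values that exceed $2\sigma_n$.

Write $F_n(z)=\sum_k(-z)^kf_k$ and $\mu_s=\rho_s^2/\beta^2$. The first of the following propositions leads to tightness of $F_n$ in the disc. The second identifies the zeros of its limit points.

**Proposition 1.** *Under the assumptions of Theorem 1 with $\gamma>0$, for every $\varepsilon>0$ there are $\delta>0$ and $K<\infty$ such that $\mathbb Ef_k^2\le Ke^{\varepsilon k}$ for all large $n$ and all $k\le\delta n$.*

**Proposition 2.** *Under the same assumptions, the following hold for every fixed $k\ge1$.*

*(i)* $\displaystyle\limsup_{n\to\infty}\mathbb E\Big(\operatorname{tr}M^k-\sum_{s\ge1}\mu_s^k\Big)^2\le3k^2\|c^*\|_2^4$.

*(ii) If $x=n^{-1/2}(g_1(U_i))_i$, then $x^\top M^kx\to\mu_1^k$ in probability.*

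### 3.3 The role of the assumptions

We do not claim that the summability condition in Assumption 1 is optimal. Some restriction is needed, however, on each of the transformations, the copula and the basis.

**Proposition 3.**

*(i) Let $c^*(u,v)=1+(2u-1)(2v-1)$, so that $\rho_1=1/3$. For every test of independence based on $n$ observations, there are udp transformations $T_1,T_2$ with $n$ linear pieces for which the power against $c^*(T_1(u),T_2(v))$ exceeds the size by less than $0.05$.*

*(ii) The copula $\frac12\min(u,v)+\frac12uv$ has maximal correlation $1/2$, but $\hat d_1\to1$ in probability whenever $N/n\to\gamma>0$.*

*(iii) Under independence, if $N/n\to\gamma>0$, the largest sample correlation between $g(\hat U_i)$ and $h(\hat V_i)$ over polynomials $g,h$ of degree at most $N$ tends to one in probability.*

Part (iii) shows that maximization over the Legendre basis behaves quite differently from maximization over the cosine basis.

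## 4 Consequences for applications

**Correcting the maximal correlation.** Under the assumptions of Theorem 1, $\hat d_1$ is consistent for $\rho_1$ if and only if $N/n\to0$. Above the transition its bias can be removed by inverting the limit.

**Corollary 1.** *Under the assumptions of Theorem 1, for every fixed $j$,*
$$
\frac{\hat d_j+\sqrt{\max(\hat d_j^{\,2}-4\sigma_n^2,\,0)}}{2(1-\gamma_n)}\to\max(\rho_j,\beta)\quad\text{in probability.}
$$

**Recovering the udp transformations.** Let $\hat T_i$ be the empirical distribution function of $\hat g(\hat U_1),\dots,\hat g(\hat U_n)$, evaluated at $\hat g(\hat U_i)$. These values play the role of the pseudo-observations to which a base copula is fitted.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $\gamma=0$, $\rho_1>\rho_2$ and $g_1^*$ is strictly monotonic. Then, in probability,*
$$
\min\Big\{\frac1n\sum_i|\hat T_i-T_1(U_i)|,\ \frac1n\sum_i|1-\hat T_i-T_1(U_i)|\Big\}\to0 .
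$$

This applies to every Gaussian base copula with $0<|r|<1$. If the total variations are at most $L_n$, where $1\le L_n=o(n)$, one may take $N=\lceil\sqrt{nL_n}\rceil$.

Fluctuations around the limits in Theorem 1, and the limits for tail-dependent copulas, remain open.

# Appendix: Supplementary Material

Unless stated otherwise, $0<\gamma<1/2$ and $n$ is large. The letter $K$ denotes constants that do not depend on $n$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $(n)_p=n(n-1)\cdots(n-p+1)$. Statements about $a$ and $g_s$ apply equally to $b$ and $h_s$.

## S1 Technical foundations

### S1.1 The cosine projection

Call $g=\varphi\circ T_1$ a *test function* if $\varphi$ is a fixed Lipschitz function. Since $T_1$ is udp, each $g_s$ can be approximated in $\mathcal L^2$ by test functions, uniformly in $n$. For $s\ge1$ they can be taken to have mean zero.

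**Lemma S1.**

*(i) For every ranking,*
$$
\|a\|\le K,\quad \sum_ia_{ii}^2\le K,\quad \sum_i|a_{ii}|\le K\log n,\quad \sum_ja_{ij}^2\le1+K|a_{ii}|. \tag{S1}
$$

*(ii) Let $g$ be a test function with mean zero, or one of the $g_s$ with $s\ge1$. Then $x=n^{-1/2}(g(U_i))_i$ satisfies $\|x-Ax\|\to0$ in probability. This also holds when $\gamma=0$.*

*(iii) For test functions $g,g'$ and an integer $\ell\ge1$, in probability,*
$$
\frac1n\sum_{i,j}(a_{ij})^\ell g(U_i)g'(U_j)\to
\begin{cases}\beta^{-1}\operatorname{cov}(g(U),g'(U))-\beta\int g\int g',&\ell=1,\\ \theta_\ell\int gg',&\ell\ge2,\end{cases}
$$
*where the constants $\theta_\ell$ satisfy $|\theta_\ell|\le1$.*

*Proof.* Order the observations by $R_i$. Then
$$
A_{rr'}=D(r-r')+D(r+r'-1),\qquad D(d)=\frac1n\sum_{j=1}^N\cos(j\pi d/n).
$$
Here $D(0)=\gamma_n$, and summing a geometric series gives $|D(d)|\le1/\min(d,2n-d)$ for $0<d<2n$. Hence
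$$
|a_{rr'}|\le\frac K{1+|r-r'|},\qquad |a_{rr}|\le\frac K{\min(r,n+1-r)} . \tag{S2}
$$
Together with $a^2=I+(\beta_n^{-1}-\beta_n)a$, this proves (i).

For (ii), let $v\in\mathbb R^n$ have sum zero, total variation $L=\sum_r|v_{r+1}-v_r|$, and coefficients $\hat v_j$ in the orthonormal cosine basis. Extend $v$ by reflection to a sequence of period $2n$ and compare it with its shift by $h$. This gives
$$
\sum_{j=1}^{n-1}2\{1-\cos(j\pi h/n)\}\hat v_j^2\le2h\|v\|_\infty L .
$$
For $j>N$, the average of $\cos(j\pi h/n)$ over $h=1,\dots,\lceil2n/N\rceil$ is at most $1/2$. Therefore $\|v-Av\|^2\le6(n/N)\|v\|_\infty L$. The values of a test function at the order statistics are bounded and have total variation $o(N)$. Subtracting their sample mean proves (ii) for test functions. Approximation in $\mathcal L^2$ proves it for $g_s$.

The case $\ell=1$ of (iii) follows from (ii) and $a\mathbf 1=-\beta_n\mathbf 1$. Let $\ell\ge2$. By (S2), the terms with $|r-r'|>d_0$ contribute $O(1/d_0)$. For a fixed offset $d=r'-r$, replacing the value of $g'$ at rank $r'$ by its value at rank $r$ costs $o(1)$. Apart from $o(n)$ ranks near the boundary, $a_{r,r+d}$ converges uniformly to $\alpha_d=\sin(\pi\gamma d)/(\pi d\sigma)$ if $d\ne0$, and to zero if $d=0$. The limit thus holds with $\theta_\ell=\sum_{d\ne0}\alpha_d^\ell$. Finally, $\theta_2=1$ by Parseval's identity, and $|\alpha_d|\le\beta<1$. ∎

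### S1.2 Sums indexed by graphs

For a multigraph $H$ on $\{1,\dots,v\}$, with loops allowed, and weights $x^{(1)},\dots,x^{(v)}\in\mathbb R^n$, define
$$
\Sigma_H=\sum_{i_1,\dots,i_v}\ \prod_{r=1}^vx^{(r)}_{i_r}\prod_{\{r,r'\}\in H}a_{i_ri_{r'}} .
$$
Call $H$ a *pairing* if each component consists of two vertices joined by one or more edges, with no loops. The next lemma is a weighted relative of the bounds of Mingo and Speicher (2012).

**Lemma S2.** *If $H$ has no isolated vertex, then $|\Sigma_H|\le K_H\prod_r\|x^{(r)}\|$. If, in addition, $\|x^{(r)}\|_\infty\le Kn^{-1/2}$ for all $r$ and $H$ is not a pairing, then $\Sigma_H\to0$ uniformly. Both statements remain true if different edges carry different symmetric matrices satisfying the first three bounds in (S1).*

*Proof.* We may assume that $H$ is connected. A single vertex with loops gives at most $K\sum_i|x_ia_{ii}|$, and both claims follow from (S1).

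Otherwise, absorb the loops into the weights and choose a spanning tree. By Grothendieck's theorem (see Pisier, 2012), a real matrix of norm at most one is an absolute constant times a convex combination of matrices $ee'^\top$ with $e,e'\in\{\pm1\}^n$. Apply this to the edges outside the tree and absorb the signs into the weights. It remains to treat a tree.

Summing over a leaf with weight $y$ replaces the weight $x$ of its neighbour by $(x_i(ay)_i)_i$. This vector has norm at most $K\|x\|_\infty\|y\|$. Repeat until a single edge remains, and use $\|a\|\le K$. This proves the first claim. Under the additional hypothesis, absorbing a loop or removing a leaf produces a weight of norm $O(n^{-1/2})$, which proves the second. ∎

**Lemma S3.** *Let $W$ be a non-negative square matrix with column sums at most $\eta\le1/4$. Then, summing over all subsets $\mathcal V$ of the index set,*
$$
\sum_{\mathcal V}\prod_{i\in\mathcal V}\sum_{j\in\mathcal V}W_{ij}\le\exp\Big\{(1+K\eta)\Big(\operatorname{tr}W+\tfrac12\|W\|_F^2\Big)\Big\}
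$$
*for an absolute constant $K$.*

*Proof.* The left side is the sum of $\prod_{i\in\mathcal V}W_{i\varphi(i)}$ over all sets $\mathcal V$ and maps $\varphi:\mathcal V\to\mathcal V$. The graph of such a map consists of disjoint cycles with rooted trees attached.

Let $z_j(h)$ be the total weight of trees with root $j$ and height at most $h$. Then $z_j(0)=1$ and $z_j(h+1)\le\prod_i\{1+W_{ij}z_i(h)\}$. By induction, $z_j(h)\le e^{2\eta}\le2$. Dropping the disjointness constraints bounds the sum by
$$
\exp\Big(\sum_{m\ge1}e^{2\eta m}\operatorname{tr}W^m/m\Big).
$$
The eigenvalues of $W$ have modulus at most $\eta$, and their squared moduli sum to at most $\|W\|_F^2$. Thus $\operatorname{tr}W^m\le\eta^{m-2}\|W\|_F^2$ for $m\ge2$, and the result follows. ∎

### S1.3 A Hadamard-type inequality

Consider the complex exterior algebra with anticommuting generators $\psi_i^\alpha$. We call $i\in\{1,\dots,n\}$ a *site* and $\alpha\in\{1,2,3,4\}$ a *colour*. For a set $\tau$ of colours, $\psi_i^\tau$ is the product of the $\psi_i^\alpha$, $\alpha\in\tau$, in increasing order. The norm $\|\cdot\|$ makes the monomials orthonormal. Put
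$$
\Gamma=a\otimes J,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
Let $\omega_a$ be the linear functional that vanishes in odd degree, has $\omega_a(1)=1$, and satisfies
$$
\omega_a(\lambda_1\cdots\lambda_{2p})=\operatorname{Pf}(\lambda_r^\top\Gamma\lambda_{r'})_{r,r'}
$$
for linear forms $\lambda_r$, identified with their coefficient vectors.

By the fermionic Wick formula (Caracciolo, Sokal and Sportiello, 2013, Appendix A), $\omega_a$ is the normalized Berezin integral against $\exp(-\frac12\psi^\top\Gamma^{-1}\psi)$. Let $Y$ be antisymmetric with $\|Y\|\|\Gamma\|<1$. The same formula applied to $\Gamma^{-1}-Y$ gives
$$
\omega_a\big(e^{\psi^\top Y\psi/2}\lambda_1\cdots\lambda_{2p}\big)=Z\operatorname{Pf}(\lambda_r^\top G\lambda_{r'})_{r,r'}, \tag{S3}
$$
where $Z^2=\det(I-\Gamma Y)$ and $G=\Gamma(I-Y\Gamma)^{-1}$ is antisymmetric.

**Proposition S1.** *For every $\varepsilon>0$ there are $\eta>0$ and $K_\varepsilon\ge1$, depending only on $\varepsilon$ and the constant in (S1), with the following property. Let $I_0,\dots,I_q$ be disjoint sets of sites, and let*
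$$
\phi_i=\sum_{|\tau|\text{ even}}x_{i\tau}\psi_i^\tau\quad(i\in I_0),\qquad \chi_r=\sum_{i\in I_r}\nu_i\psi_i^{\tau_r}\quad(1\le r\le q),
$$
*where $x_{i\tau}\in\mathbb C$, $\nu_i\in\mathbb R$ and each $|\tau_r|$ is odd. Then, with $0^0=1$,*
$$
\Big|\omega_a\Big(\prod_{i\in I_0}(1+\phi_i)\,\chi_1\cdots\chi_q\Big)\Big|\le K_\varepsilon^{q+1}q^{q/2}\prod_{r=1}^q\|\chi_r\|\prod_{i\in I_0}\Upsilon(\phi_i),
$$
*where $\Upsilon(\phi)=\|1+\phi\|+\varepsilon\|\phi\|^2+K_\varepsilon\|\phi\|^2I_{\{\|\phi\|>\eta\}}$.*

*Proof.* Throughout, $\eta$ is small and $K$ does not depend on $\eta$. We first bound $\omega_a(\Phi)$ when $\Phi$ is a product of three kinds of factors:

- factors $1+\phi_i$, where $\phi_i$ has no constant term and $\|\phi_i\|\le2\eta$;
- at most $q$ cubic elements $\chi_r$, whose coefficients together satisfy $\sum_i\nu_i^2\le\eta^2$;
- real orthonormal linear forms $\lambda_1,\dots,\lambda_L$, supported outside the set $\mathcal I$ of sites used by the other factors.

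With $\xi^2=\sum_i\|\phi_i\|^2$, we claim that
$$
|\omega_a(\Phi)|\le K_\eta^{1+L+q}\exp\{(\tfrac12+K\eta)\xi^2\}. \tag{S4}
$$

*Step 1: the quadratic terms.* Let $y_i$ be the quadratic part of $\phi_i$. We can write $1+\phi_i=e^{y_i}(1+\kappa_i\psi_i^{1234})$, where $\kappa_i$ differs from the quartic coefficient of $\phi_i$ by at most $\|y_i\|^2/2$. Hence
$$
\|y_i\|^2+|\kappa_i|^2\le(1+K\eta)\|\phi_i\|^2 . \tag{S5}
$$
Define the block-diagonal antisymmetric matrix $Y$ by $\sum_iy_i=\psi^\top Y\psi/2$, and let $\varrho_i=\sum_ja_{ij}^2$. Then $\|Y\|\le K\eta$ and $\|\Gamma Y\|_F^2=2\sum_i\varrho_i\|y_i\|^2$. By (S1), $|\operatorname{tr}\Gamma Y|\le K\xi$. The inequality $|\det(I-X)|^2\le\exp(-2\operatorname{Re}\operatorname{tr}X+\|X\|_F^2)$ now gives
$$
|Z|\le\exp\Big(K\xi+\tfrac12\sum_i\varrho_i\|y_i\|^2\Big). \tag{S6}
$$

*Step 2: Hadamard's inequality.* Let $G_{ij}$ be the $4\times4$ blocks of $G$. For $i,j\in\mathcal I$, define the symmetric weights
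$$
w_{ij}=\tfrac14\|G_{ij}\|_F^2+\tfrac14I_{\{i=j\}}\sum_{l=1}^L\|(G\lambda_l)_i\|^2,
$$
where $(G\lambda_l)_i\in\mathbb C^4$ is the component at site $i$. The $i$th block row of $G$ has squared Frobenius norm at most $4(1+K\eta)\varrho_i$. Also $\|G\|\le K$ and $\|G-\Gamma\|_F\le K\xi$. Bessel's inequality and (S1) therefore give
$$
\sum_jw_{ij}\le(1+K\eta)\varrho_i\le K,\qquad \sum_iw_{ii}\le K(1+\xi^2+L). \tag{S7}
$$

Expand $\prod_i(1+\kappa_i\psi_i^{1234})$ and the cubic factors. Each term is determined by the set $\mathcal V\subseteq\mathcal I$ of sites that it uses. By (S3), its value is a coefficient times $Z$ times a Pfaffian. By Hadamard's inequality, the modulus of the Pfaffian is at most the product of the square roots of its row norms.

The matrix in this Pfaffian is a compression of $G$, so the rows belonging to the $\lambda_l$ contribute at most $K^L$. The rows belonging to a site $i\in\mathcal V$ have squared norms summing to at most $4\sum_{j\in\mathcal V}w_{ij}$. By the arithmetic–geometric mean inequality, a quartic site contributes at most $\sum_{j\in\mathcal V}w_{ij}$. A cubic site contributes at most
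$$
\Big(\tfrac43\sum_{j\in\mathcal V}w_{ij}\Big)^{3/4}\le2\sum_{j\in\mathcal V}w_{ij}^{3/4}.
$$
Put $W_{ij}=|\kappa_i|w_{ij}$ at quartic sites $i$ and $W_{ij}=|\nu_i|w_{ij}^{3/4}$ at cubic sites $i$. We obtain
$$
|\omega_a(\Phi)|\le K^{L+q}|Z|\sum_{\mathcal V}\prod_{i\in\mathcal V}\sum_{j\in\mathcal V}W_{ij}.
$$

*Step 3: summation.* By (S7) and the Cauchy–Schwarz inequality, $W$ has column sums at most $K\eta$, and
$$
\operatorname{tr}W\le K\eta(1+\xi^2+L),\qquad \|W\|_F^2\le(1+K\eta)\sum_i\varrho_i^2|\kappa_i|^2+K .
$$
By (S1), both $\varrho_i$ and $\varrho_i^2$ are at most $1+K|a_{ii}|$, and $\sum_i|a_{ii}|\|\phi_i\|^2\le K\xi$. Combining Lemma S3, (S5), (S6) and $\xi\le\eta\xi^2+\eta^{-1}$ proves (S4).

*Step 4: the general case.* Rescale each linear $\chi_r$ to norm one and each cubic $\chi_r$ to norm $\eta/\sqrt q$.

At a site with $\|\phi_i\|>\eta$, expand $1+\phi_i$ into its eight monomials and count their generators among the $\lambda_l$. In (S4), such a site costs a factor of at most $\sqrt8K_\eta^4\|1+\phi_i\|\le K'_\eta\|\phi_i\|^2$.

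At a site with $\|\phi_i\|\le\eta$, write $1+\phi_i=(1+x_{i\emptyset})(1+\phi_i')$. Here $\phi_i'$ has no constant term and $\|\phi_i'\|\le2\|\phi_i\|$. Such a site costs
$$
|1+x_{i\emptyset}|\exp\{(\tfrac12+K\eta)\|\phi_i'\|^2\}\le\|1+\phi_i\|+K\eta\|\phi_i\|^2 .
$$
Choosing $\eta$ with $K\eta\le\varepsilon$ completes the proof. ∎

## S2 Proofs

For $\mathbf s\in\mathbb N_0^n$, write $\rho_{\mathbf s}=\prod_i\rho_{s_i}$, $g_{\mathbf s}=\prod_ig_{s_i}(U_i)$ and $h_{\mathbf s}=\prod_ih_{s_i}(V_i)$. Let $\Psi$ be a bounded function of $(U_i)_i$ and $\Psi'$ a bounded function of $(V_i)_i$. The expansion (1) gives the absolutely convergent series
$$
\mathbb E(\Psi\Psi')=\sum_{\mathbf s}\rho_{\mathbf s}\,\mathbb E(\Psi g_{\mathbf s})\,\mathbb E(\Psi'h_{\mathbf s}). \tag{S8}
$$

### S2.1 Proofs from Section 3.2

**Proof of Proposition 1.** By the Cauchy–Binet formula and the symmetry of $b$,
$$
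f_k=\sum_{|J_1|=|J_2|=k}\det a_{J_1,J_2}\det b_{J_1,J_2}.
$$
Let $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ range over the assignments of colour sets in which each colour $\alpha$ is used on a set $J_\alpha$ of exactly $k$ sites. For $\psi^{\boldsymbol\tau}=\prod_i\psi_i^{\tau_i}$ we have $\omega_a(\psi^{\boldsymbol\tau})=\pm\det a_{J_1,J_2}\det a_{J_3,J_4}$, with a sign that does not depend on $a$. Thus
$$
f_k^2=\sum_{\boldsymbol\tau}\omega_a(\psi^{\boldsymbol\tau})\,\omega_b(\psi^{\boldsymbol\tau}).
$$
By (S8) and the Cauchy–Schwarz inequality, it suffices to bound
$$
\sum_{\mathbf s,\boldsymbol\tau}\rho_{\mathbf s}E(\mathbf s,\boldsymbol\tau)^2,\qquad E(\mathbf s,\boldsymbol\tau)=\mathbb E\{\omega_a(\psi^{\boldsymbol\tau})g_{\mathbf s}\}. \tag{S9}
$$

*Step 1: profiles.* Each site carries a label $(s_i,\tau_i)$. We call a label even or odd according to the parity of $|\tau_i|$, and we call $(0,\emptyset)$ trivial. By exchangeability, permuting the labels changes $E$ only by the sign of the induced permutation of the odd factors. In particular, $E=0$ if an odd label is repeated.

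The remaining terms are classified by their *profile*. This consists of the multiplicities $m_{s\tau}$ of the non-trivial even labels, with total $p$, and a set of $q$ distinct odd labels $(s_r,\tau_r)$. Write $\mathbf m!=\prod m_{s\tau}!$. A profile accounts for at most $n^{p+q}/\mathbf m!$ terms of (S9), all equal.

*Step 2: constants.* Take $\varepsilon\le1/4$ so small that $e^{12\varepsilon}\rho_1<1$. Take $\eta$ and $K_\varepsilon$ from Proposition S1, and put $\zeta=\varepsilon/(4K_\varepsilon)$. Choose $s_0$ such that $e^{12\varepsilon}\rho_s/\zeta\le1/2$ for $s>s_0$. Let $\zeta_s=1$ for $s\le s_0$ and $\zeta_s=\zeta$ otherwise.

The variable $Q=\sum_{s\le s_0}g_s(U)^2$ is integrable, and its law does not depend on $n$. We can therefore choose $\delta_1\in(0,\varepsilon]$ with
$$
4K_\varepsilon\,\mathbb E\big(QI_{\{Q>\eta^2/(4\delta_1)\}}\big)\le\varepsilon .
$$

*Step 3: profiles with $p+q\le\delta_1n$.* Reserve disjoint sets $I_1,\dots,I_q$ of $\lfloor\varepsilon n/q\rfloor$ sites each. Let $I_0$ contain the other $n'\ge(1-\varepsilon)n$ sites. Put
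$$
\phi_i=\sum_{(s,\tau):\,m_{s\tau}>0}x_{s\tau}g_s(U_i)\psi_i^\tau,\qquad \chi_r=\sum_{i\in I_r}g_{s_r}(U_i)\psi_i^{\tau_r}.
$$
The expectation of $\omega_a\big(\prod_{I_0}(1+\phi_i)\chi_1\cdots\chi_q\big)$ is a polynomial in the $x_{s\tau}$. Its coefficient of $\prod x_{s\tau}^{m_{s\tau}}$ is
$$
\pm\frac{(n')_p}{\mathbf m!}\prod_{r=1}^q|I_r|\cdot E .
$$

We bound this polynomial on the torus $|x_{s\tau}|^2=\zeta_sm_{s\tau}/n$. There $\mathbb E\|\phi_i\|^2\le p/n$. The constant term of $\phi_i$ has mean zero, so $\mathbb E\|1+\phi_i\|\le1+p/(2n)$.

Split $\phi_i=\phi'+\phi''$ according to whether $s\le s_0$. Then $\|\phi'\|^2\le Qp/n$, with $Q$ evaluated at $U_i$, and $\mathbb E\|\phi''\|^2\le\zeta p/n$. Moreover,
$$
\|\phi_i\|^2I_{\{\|\phi_i\|>\eta\}}\le4\|\phi'\|^2I_{\{\|\phi'\|>\eta/2\}}+4\|\phi''\|^2 .
$$
The choices in Step 2 give $\mathbb E\Upsilon(\phi_i)\le1+(\frac12+3\varepsilon)p/n$.

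Proposition S1 holds for every ranking, and its right side is a product of independent variables. The polynomial is therefore bounded on the torus by
$$
K_\varepsilon^{q+1}q^{q/2}\prod_{r=1}^q|I_r|^{1/2}\,e^{(1/2+3\varepsilon)p}.
$$
Apply Cauchy's coefficient estimate, together with
$$
|I_r|\ge\frac{\varepsilon n}{2q},\qquad (n')_p\ge n^pe^{-3\varepsilon p},\qquad \frac{m!\,e^m}{m^m}\le1+2m .
$$
This yields
$$
\frac{n^{p+q}}{\mathbf m!}E^2\le K^{q+1}q^{2q}\prod_{(s,\tau)}(1+2m_{s\tau})\big(e^{12\varepsilon}/\zeta_s\big)^{m_{s\tau}}. \tag{S10}
$$

There are eight odd colour sets and the odd labels are distinct. Hence $q^q\le e^qq!\le\prod_r8e(s_r+1)$. Now multiply (S10) by $\rho_{\mathbf s}$ and sum over profiles. The odd labels contribute at most
$$
\prod_{s\ge0}\{1+K(s+1)^2\rho_s\}^8<\infty .
$$
The even labels with $s\ge1$ contribute at most
$$
\prod_{s\ge1}\Big\{\sum_{m\ge0}(1+2m)\big(e^{12\varepsilon}\rho_s/\zeta_s\big)^m\Big\}^8<\infty .
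$$
The seven non-trivial even labels with $s=0$ occupy at most $2k$ sites, so they contribute at most $(4k+1)^{14}e^{24\varepsilon k}$. The total is at most $Ke^{25\varepsilon k}$.

*Step 4: the other profiles.* Let $k\le\delta n$ with $\delta\le\delta_1/8$. If $p+q>\delta_1n$, then at least $\delta_1n/2$ sites have $s_i\ge1$. By Bessel's inequality, $\sum_{\mathbf s}E(\mathbf s,\boldsymbol\tau)^2\le\|a\|^{4k}$ for each $\boldsymbol\tau$. These profiles therefore contribute at most
$$
\rho_1^{\delta_1n/2}\binom nk^4\|a\|^{4k},
$$
which is at most one if $\delta$ is small enough. Since $\varepsilon$ can be taken arbitrarily small, the proposition follows. ∎

**Proof of Proposition 2.** For a multigraph $H$ on $\{1,\dots,v\}$, write $a^H=\prod_{\{i,j\}\in H}a_{ij}$. Put $\theta_1(0)=-\beta$, $\theta_1(s)=1/\beta$ for $s\ge1$, and $\theta_\ell(s)=\theta_\ell$ for $\ell\ge2$.

If $H$ is a pairing, let $\Theta(H,\mathbf s)$ be the product of $\theta_\ell(s_i)I_{\{s_i=s_j\}}$ over its components $\{i,j\}$, where $\ell$ is the number of edges in the component. Otherwise let $\Theta(H,\mathbf s)=0$.

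*Step 1: a single coefficient.* Suppose that $s_i\ge1$ at every isolated vertex of $H$. We claim that
$$
n^{v/2}\,\mathbb E\Big\{a^H\prod_{i\le v}g_{s_i}(U_i)\Big\}\to\Theta(H,\mathbf s). \tag{S11}
$$
By exchangeability, we may average the $i$th index over the $i$th of $v$ disjoint sets of $\lfloor n/v\rfloor$ sites. Apply Lemma S2 to the non-isolated vertices and use independence between the sets. At an isolated vertex, use the variance of a sum of centred variables. This shows that the left side of (S11) is a multilinear form in the functions $g_{s_i}$ that is bounded in their $\mathcal L^2$ norms, uniformly in $n$.

It is therefore enough to find the limit for test functions, centred at the isolated vertices. Up to a factor $1+o(1)$, the left side is then the expectation of $\Sigma_H$ restricted to distinct indices, with weights of the form $n^{-1/2}(g(U_i))_i$. Remove the restriction by Möbius inversion over partitions of the vertices.

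A block consisting of isolated vertices gives a factor that is bounded in every $\mathcal L^p$, $p<\infty$. A block that merges a non-isolated vertex with any other vertex has a weight of norm $O(n^{-1/2})$. By Lemma S2, terms with such a block are negligible.

The remaining terms sum to $\Sigma_{H_0}\Xi$. Here $H_0$ is the non-isolated part of $H$, and $\Xi$ is the sum over distinct indices for the isolated vertices. The variable $\Xi$ is bounded in $\mathcal L^2$, and it has mean zero if there is an isolated vertex. By Lemmas S1(iii) and S2, $\Sigma_{H_0}$ is bounded and converges in probability to a constant. This constant is the product of the limits in Lemma S1(iii) if $H_0$ is a pairing, and is zero otherwise. This proves (S11).

*Step 2: summing the expansion.* Let $H$ and $H'$ be multigraphs on $\{1,\dots,v\}$ without isolated vertices. We claim that
$$
n^v\,\mathbb E(a^Hb^{H'})\to\sum_{\mathbf s\in\mathbb N_0^v}\rho_{\mathbf s}\,\Theta(H,\mathbf s)\,\Theta(H',\mathbf s). \tag{S12}
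$$
Apply (S8). Classify the terms by $s_1,\dots,s_v$ and by the multiplicities $m_s$, $s\ge1$, among the other sites. Let $p=\sum_sm_s$, and take $\varepsilon\le1/4$ with $e^{12\varepsilon}\rho_1<1$. By Bessel's inequality, the terms with $p>\varepsilon n$ contribute at most $Kn^v\rho_1^{\varepsilon n}\to0$.

For $p\le\varepsilon n$, reserve disjoint sets $I_1,\dots,I_v$ of $\lfloor\varepsilon n/v\rfloor$ sites, and let $I_0$ contain the rest. Give vertex $r$ the weight $(g_{s_r}(U_i)I_{\{i\in I_r\}})_i$. By Lemma S2 and independence,
$$
\Big|\mathbb E\Big\{\Sigma_H\prod_{i\in I_0}\Big(1+\sum_{s\ge1}x_sg_s(U_i)\Big)\Big\}\Big|\le Ke^{p/2}\prod_{r=1}^v|I_r|^{1/2}
\qquad\text{when }|x_s|^2=m_s/n .
$$
The coefficient extraction that led to (S10) now gives
$$
\frac{n^{v+p}}{\mathbf m!}\{\mathbb E(a^Hg_{\mathbf s})\}^2\le K\prod_s(1+2m_s)e^{12\varepsilon m_s},
$$
and likewise for $b$. After multiplication by $\rho_{\mathbf s}$, this bound is summable over the classes. Dominated convergence and (S11) prove (S12), because the classes with $p>0$ have isolated vertices and vanish in the limit.

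*Step 3: traces.* Expand $\operatorname{tr}(ab)^k$ over the indices on a cycle of length $2k$ whose edges alternate between $a$ and $b$. Group the terms by the partition that records which indices coincide. By (S12), a partition contributes to the limiting mean only if the $a$-edges and the $b$-edges both induce pairings of its blocks.

In that case the blocks form an alternating cycle of length $2j$, around which the original cycle winds $k/j$ times. There is one such partition for each divisor $j$ of $k$. Thus
$$
\mathbb E\operatorname{tr}M^k\to\sum_{j\mid k}\sum_{s\ge0}\{\rho_s\theta_{k/j}(s)\}^{2j}.
$$
The terms with $j=k$ and $s\ge1$ sum to $\sum_{s\ge1}\mu_s^k$. The others sum to at most $k\sum_{s\ge0}\rho_s^2=k\|c^*\|_2^2$.

For the second moment there are two cycles. Partitions in which they share no block give the square of the limiting mean. Otherwise both wind around the same cycle of length $2j$, where $j\mid k$. This can happen in $2j$ ways, and each edge then has multiplicity $2k/j\ge2$. The limiting variance is therefore at most $2k^2\|c^*\|_2^2$. This proves (i).

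*Step 4: the quadratic form.* Let $g$ be a centred test function, $x=n^{-1/2}(g(U_i))_i$ and $a'=xx^\top$. By Lemma S1(ii),
$$
x^\top M^kx=\beta^{-1}\operatorname{tr}\{a'b(ab)^{k-1}\}+o_P(1).
$$
The matrix $a'$ has entries $O(1/n)$ and satisfies the first three bounds in (S1). Steps 1 and 2 therefore apply when some edges carry $a'$. A component consisting of a single $a'$-edge has limit $(\int gg_s)(\int gg_{s'})$. A multiple edge containing $a'$ has limit zero, by (S2).

Only the partition into singletons now contributes to either of the first two moments. Consequently $x^\top M^kx\to\sum_{s\ge1}(\int gg_s)^2\mu_s^k$ in probability. Since $\|M\|\le K$, letting $g$ approach $g_1$ proves (ii). ∎

### S2.2 Proofs from Section 3.1

**Proof of Theorem 1.** Steps 1–4 treat $\gamma>0$, and Step 5 treats $\gamma=0$.

*Step 1: tightness.* Fix $0<r<r'<1$ and an even integer $p\ge2$. For every $w\in\mathbb C$,
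$$
\log|1-w|+\operatorname{Re}\sum_{k=1}^{p-1}w^k/k\le p|w|^p .
$$
For $|w|\le1$, this follows from the bound $|1-(1-w)\exp(\sum_{k=1}^{p-1}w^k/k)|\le|w|^p$ (Rudin, 1987, Lemma 15.8). For $|w|>1$, each term is at most $|w|^p$.

By (2), the eigenvalues $\lambda$ of $M$ are real or have modulus one. Hence $\sum|\lambda|^p\le\operatorname{tr}M^p+2n$. Proposition 2(i) now gives
$$
\sup_{|z|\le r'}\log|F_n(z)|\le O_P(1)+2p(r')^pn .
$$
Since $p$ is arbitrary, the supremum is $o_P(n)$. Cauchy's estimate then shows that $\sum_{k>\delta n}|f_k|r^k\to0$ in probability for every $\delta>0$.

By Proposition 1, $\sum_{k\le\delta n}|f_k|r^k$ has bounded expectation for some $\delta>0$. Therefore $\sup_{|z|\le r}|F_n(z)|=O_P(1)$ for every $r<1$. By Montel's theorem, $(F_n)$ is tight for locally uniform convergence in the unit disc.

*Step 2: the outliers.* Every subsequence has a further subsequence along which $F_n$ and all the traces converge jointly in distribution. Write the limits as $F$ and $\sum_{s\ge1}\mu_s^k+\xi_k$. By Proposition 2(i) and Fatou's lemma, $\mathbb E\xi_k^2\le Kk^2$. So $\sum_k\xi_kz^k/k$ converges throughout the disc, almost surely.

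Newton's identities pass to the limit and give
$$
F(z)=\prod_{s\ge1}(1-\mu_sz)\,\exp\Big(-\sum_{k\ge1}\xi_kz^k/k\Big),
$$
first near zero and then on the whole disc. The zeros of $F$ in the disc are thus the finitely many non-random points $1/\mu_s$ with $\mu_s>1$, counted with multiplicity.

By Skorokhod's representation, Hurwitz's theorem and (2), we have $t_j\to\mu_j+1/\mu_j$ in probability if $\mu_j>1$. In that case
$$
\hat d_j\to\sigma(\rho_j/\beta+\beta/\rho_j)=(1-\gamma)\rho_j+\gamma/\rho_j .
$$
If $\mu_j\le1$, the same argument gives $t_j\le2+o_P(1)$.

*Step 3: the edge.* Write $t_j=\lambda_j+1/\lambda_j$. By (2) and Proposition 2(i), for $k\ge1$,
$$
\frac1N\sum_{j=1}^N(\lambda_j^k+\lambda_j^{-k})\to-(1-\beta^2)\beta^{2k-2}
$$
in probability. The limit equals $\mathbb E(2\cos k\vartheta)$, where $\vartheta$ has density
$$
\frac{(1+\beta^2)(1-\cos\vartheta)}{\pi(1-2\beta^2\cos\vartheta+\beta^4)},\qquad 0<\vartheta<\pi .
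$$
Since $\lambda^k+\lambda^{-k}$ is a polynomial of degree $k$ in $\lambda+1/\lambda$, the method of moments applies. The empirical distribution of the $t_j$ converges to the law of $2\cos\vartheta$, whose support is $[-2,2]$. Hence $t_j\ge2-o_P(1)$ for each fixed $j$. This completes (i) for $\gamma>0$.

*Step 4: the elicited functions.* Let $x=n^{-1/2}(g_1(U_i))_i$ and $\pi_n=\sum_j(\hat x_j^\top x)^2\delta_{t_j}$. The quantity in (ii) is $(\hat x_1^\top x)^2$.

On the $j$th plane, $M^2=t_jM-I$ and $\hat x_j^\top M\hat x_j=(1-\gamma_n)(t_j+2)-1$. Thus $\hat x_j^\top M^k\hat x_j$ is a polynomial in $t_j$ of degree exactly $k$. For small $z$,
$$
\sum_{k\ge0}z^k\hat x_j^\top M^k\hat x_j=\gamma_n+\frac{(1+z)(1-\gamma_n-\gamma_nz)}{1-t_jz+z^2}.
$$
The measures $\pi_n$ are supported on a fixed compact interval. By Lemma S1(ii) and Proposition 2(ii), they converge weakly, in probability, to a non-random probability measure $\pi_\infty$ with
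$$
\int\frac{\pi_\infty(\mathrm dt)}{1-tz+z^2}=\frac{(1-\mu_1z)^{-1}-\gamma}{(1+z)(1-\gamma-\gamma z)} . \tag{S13}
$$
By analytic continuation, (S13) holds for all non-real $z$ in the unit disc. Its left side is $z^{-1}$ times the Cauchy transform of $\pi_\infty$ at $z+1/z$. To obtain the mass at a point $t_0\ge2$, multiply (S13) by $1-t_0z+z^2$ and let $z+1/z$ approach $t_0$ vertically.

If $\mu_1>1$, the mass at $t_0=\mu_1+1/\mu_1$ is
$$
\frac{\mu_1-1}{(1-\gamma)\mu_1-\gamma}=\frac{(1-\gamma)\rho_1^2-\gamma}{(1-\gamma)^2\rho_1^2-\gamma^2}.
$$
By part (i), $t_1\to t_0$ while $t_2$ has a smaller limit. So $(\hat x_1^\top x)^2$ converges to this mass. If $\mu_1\le1$, the right side of (S13) has at most a simple pole at $z=1$, and so $\pi_\infty(\{2\})=0$. Since $t_1\to2$, it follows that $(\hat x_1^\top x)^2\to0$.

*Step 5: the case $\gamma=0$.* For fixed $\gamma'\in(0,1/2)$, the matrix $\hat P_N$ is eventually a submatrix of $\hat P_{\lfloor\gamma'n\rfloor}$. Applying part (i) to the larger matrix and letting $\gamma'\downarrow0$ gives $\hat d_j\le\rho_j+o_P(1)$.

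For $1\le s\le j$, let $x_s=n^{-1/2}(g_s(U_i))_i$ and $y_s=n^{-1/2}(h_s(V_i))_i$. Each family is asymptotically orthonormal. By Lemma S1(ii) and the law of large numbers, $x_s^\top ABy_{s'}\to\rho_sI_{\{s=s'\}}$. Hence $\hat d_j\ge\rho_j-o_P(1)$, which proves (i).

Finally, with $w=(\hat x_1^\top x_1)^2$,
$$
\rho_1^2-o_P(1)\le\|BAx_1\|^2\le w\hat d_1^{\,2}+(1-w)\hat d_2^{\,2}+o_P(1).
$$
If $\rho_1>\rho_2$, this forces $w\to1$. ∎

### S2.3 Proofs from Sections 3.3 and 4

**Proof of Proposition 3.** (i) We use the random-sign argument of Paninski (2008). Divide $[0,1]$ into $n$ equal intervals. Let $T_1$ and $T_2$ map each interval linearly onto $[0,1]$, with orientations chosen by independent fair coins.

For two independent choices of $(T_1,T_2)$, the inner product of the resulting densities is $1+\xi\xi'/9$. Here $\xi$ and $\xi'$ are independent averages of $n$ random signs. Under independence, the likelihood ratio of the mixture therefore has second moment
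$$
\mathbb E(1+\xi\xi'/9)^n\le\mathbb Ee^{n\xi\xi'/9}\le\mathbb Ee^{n\xi^2/162}\le(1-1/81)^{-1/2}<1.007 .
$$
The total variation distance between the mixture and independence is at most $\frac12\sqrt{0.007}<0.05$.

(ii) For centred $g$ and $h$ we have $\mathbb E\{g(U)h(V)\}=\frac12\int gh$, so the maximal correlation is $1/2$.

Fix $m$. Call an interval $((l-1)/n,l/n]\subset[1/4,3/4]$ *good* if it contains exactly $m$ observations with $U_i=V_i$ and no coordinate of any other observation. The expected number of good intervals is of order $n$. Changing one observation alters this number by at most four, so its variance is $O(n)$ by the Efron–Stein inequality. A good interval thus exists with probability tending to one.

Its $m$ observations have consecutive ranks in both coordinates, and with probability tending to one these ranks lie in $[n/5,4n/5]$. Let $x$ be the unit vector that is constant on these observations and zero elsewhere. By the formula for $A_{rr'}$ in Lemma S1, both $x^\top Ax$ and $x^\top Bx$ converge to
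$$
\frac1{2\pi m}\int_{-\pi\gamma}^{\pi\gamma}\Big|\sum_{r=1}^me^{\mathrm ir\vartheta}\Big|^2\mathrm d\vartheta .
$$
This integral of the Fejér kernel tends to one as $m\to\infty$. Hence $\hat d_1\to1$.

(iii) Let $m=\lfloor n^{2/3}\rfloor$. With probability at least $1-(1-m/n)^m\to1$, some observation has both ranks at most $m$. Let $\mathsf T$ be the Chebyshev polynomial of degree $N-2m$ for the interval $[2m,n]$, where it is bounded by one. For $r\le m$ we have $|\mathsf T(r)|\ge\exp(cn^{5/6})$ for some $c>0$. The polynomial
$$
t\mapsto\frac{\mathsf T(t)}{\mathsf T(r)}\prod_{1\le l\le2m,\ l\ne r}\frac{t-l}{r-l}
$$
has degree less than $N$ and equals one at $r$. At every other rank its modulus is at most $n^{2m}\exp(-cn^{5/6})=o(1/n)$. The indicator vector of the chosen observation is therefore within Euclidean distance $o(1)$ of a polynomial in either rank. The sample correlation of these two polynomials tends to one. ∎

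**Proof of Corollary 1.** Substitute the limits of Theorem 1(i). If $\rho_j>\beta$, the square root converges to $(1-\gamma)\rho_j-\gamma/\rho_j$. Otherwise it converges to zero. ∎

**Proof of Corollary 2.** We may take $g_1^*$ to be increasing. By Theorem 1(ii), $n^{-1}\sum_i\{\hat g(\hat U_i)\mp g_1(U_i)\}^2\to0$ in probability, for a sign that may depend on the sample.

The distribution function $F_\pm$ of $\pm g_1(U)$ is continuous and does not depend on $n$. The empirical distribution function of the $\hat g(\hat U_i)$ is therefore uniformly within $o_P(1)$ of $F_\pm$. By uniform continuity,
$$
\frac1n\sum_i\big|\hat T_i-F_\pm(\pm g_1(U_i))\big|\to0
$$
in probability. Finally, $F_+(g_1(U_i))=T_1(U_i)$ and $F_-(-g_1(U_i))=1-T_1(U_i)$. ∎
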